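\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\title[Node Complexity of Differential Inclusions]{The Solution Paths of Lipschitz Differential Inclusions in Dimension $d\geq2$ Have Worst-Case Node Complexity $\varepsilon^{-2d}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Forward Euler method approximates the solution paths of a differential inclusion with rate one when the right-hand side is bounded, Lipschitz continuous and compact-valued. On a spatial grid this rate is usually kept by taking the mesh size to be the square of the time step. We ask how small a fully discrete scheme can be. By a scheme we mean any finite graph in space-time whose polygonal paths lie within Hausdorff distance $\eps$ of the set of solutions. In dimension $d\geq2$ we show that $O(\eps^{-2d})$ nodes always suffice if the step length may vary. In the worst case this order is also necessary, even for right-hand sides with two elements and for errors measured in $L^1$. For a chain of $d$ integrators the exact order is $\eps^{-(d+1+H_{d-1})}$, where $H_{d-1}$ is the harmonic number.
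\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
We study the size of fully discrete approximations of the differential inclusion
\begin{equation}\label{eq:DI}
\begin{split}
x'(t)&\in F\big(x(t)\big),\quad 0\leq t\leq1,\\
x(0)&=x_0.
\end{split}
\end{equation}
The values of $F$ are non-empty compact subsets of $\R^d$, which need not be convex. Throughout the paper $d\geq2$ and
\begin{equation}\label{eq:F}
F(x)\subset KB,\qquad F(x)\subset F(y)+L\abs{x-y}B,\qquad\text{for all }x,y\in\R^d.
\end{equation}
Here $\abs\cdot$ is the Euclidean norm and $B$ its closed unit ball. We also use the norms $\abs\cdot_1$ and $\abs\cdot_\infty$. Solutions are absolutely continuous, and a \emph{relaxed solution} is a solution for the convex hull $\co F$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d$, $K$ and $L$.

With time step $h=1/N$, the Forward Euler scheme reads
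\begin{equation}\label{eq:FE}
\xi_{n+1}\in\xi_n+hF(\xi_n),\qquad \xi_0=x_0.
\end{equation}
Dontchev and Farkhi \cite{DF} proved convergence with rate one for convex-valued $F$. Without convexity, Grammel \cite{G} obtained the rate one half. Sandberg improved this to one, first for reachable sets \cite{S1} and then for solution paths \cite{S2}.

The scheme \eqref{eq:FE} is discrete in time only. In computations one rounds to a grid $\rho\Z^d$ after every step. The error bound then becomes $O(h+\rho/h)$, see Beyn and Rieger \cite{BR}, which leads to the choice $\rho=h^2$. The adaptive method of Rieger and Wawryk \cite{RW} keeps this coupling on each time interval. Accuracy $\eps$ is thus obtained with $O(\eps^{-2d-1})$ points in space-time, although the reachable sets themselves can be stored with $O(\eps^{-d-1})$ points. Our question is whether this doubling of the dimension can be avoided when convergence of paths is required.

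We allow a wide class of methods. A \emph{scheme} is a finite directed graph $\Gamma$ in which every node $q$ has a time $t(q)\in[0,1]$ and a position $X(q)\in\R^d$, and time increases strictly along the edges. A \emph{path} is a chain of edges from time $0$ to time $1$. We regard it also as a function of $t$, by linear interpolation. The graph may depend on $F$ and $x_0$ in any way, and different nodes may share both time and position. Adaptive grids, variable steps and finite internal memory are therefore included. So are the symbolic models of control theory \cite{GPT}, when unrolled in time. The scheme has \emph{constant step} $h$ if all times lie in $h\Z$ and all edges have duration $h$.

Let $E_\infty(\Gamma)$ and $E_1(\Gamma)$ be the Hausdorff distances, in $L^\infty(0,1)$ and $L^1(0,1)$, between the set of paths and the set of solutions to \eqref{eq:DI}. The \emph{node complexity} $\NN_p(F,\eps)$ is the least number of nodes in a scheme with $E_p(\Gamma)\leq\eps$. Clearly $\NN_1\leq\NN_\infty$. The error $E_1$ is the one that matters in optimal control. It equals the largest error made in $\inf\int_0^1\ell(t,x(t))\,dt$ when solutions are replaced by paths, over all continuous costs $\ell$ that are $1$-Lipschitz in $x$. To see this, take $\ell(t,x)=\abs{x-\gamma(t)}$ with $\gamma$ a path or a solution.

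Our main result, contained in Theorems \ref{thm:upper} and \ref{thm:lower}, is that
\begin{equation}\label{eq:main}
c\,\eps^{-2d}\leq\sup_F\NN_1(F,\eps)\leq\sup_F\NN_\infty(F,\eps)\leq C\eps^{-2d},\qquad 0<\eps<\tfrac12,
\end{equation}
where $F$ ranges over all functions that satisfy \eqref{eq:F} with $K=2$ and $L=1$. The upper bound holds for all $K$ and $L$. So exactly one factor $1/\eps$ can be saved over the grid method, and the doubling of the dimension cannot be avoided.

For constant step and right-hand sides with a bounded number of elements, Theorem \ref{thm:constant} shows that the worst-case number of nodes per time level is $\eps^{1-2d}$, up to logarithms. It also shows that a constant-step method on a uniform grid can have rate one for all $F$ only if $\rho=O(h^{2-1/d})$. Theorem \ref{thm:chain} determines the node complexity of a chain of integrators. In particular, the double integrator attains \eqref{eq:main} in the plane.

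The closest lower bounds that we know come from other settings. Delimpaltadakis and Gleizer \cite{DG} bound the size of finite abstractions of deterministic maps by rate-distortion theory. As a function of the accuracy, their bound grows like the covering number $\eps^{-d}$. Ajtai et al.\ \cite{A} and Wang \cite{W} bound the memory needed for deterministic approximate counting. From there we borrow the idea of labelling a state with an extreme value of the quantity that is counted. A scheme, however, is nondeterministic, since the path that follows a solution may depend on the whole future of that solution. This is handled by an argument over all time scales. The upper bound is built on exchanging velocities between two time steps, an operation used in section 3 of \cite{S2}.

The results have the following limits. We count nodes, and make no claim about the number of edges or the work of finding them. The lower bounds do not apply to methods that approximate reachable sets only, or that interpolate a value function between nodes. For constant step and general $F$, the number of nodes per level is left between the orders $\eps^{1-2d}$ and $\eps^{-2d}$.

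The theorems are stated and proved in section \ref{sec:results}. Section \ref{sec:memory} contains two auxiliary theorems on which the lower bounds rest.

\section{The Results}\label{sec:results}
Two known facts will be used. Part (a) below combines the theorems of Filippov and Filippov--Wa\.zewski, see \cite[Section 10.4]{AF}. It implies that relaxed solutions are uniform limits of solutions. Part (b) is Theorem 2.2 in \cite{S2}.

\begin{thm}\label{thm:known}
Assume \eqref{eq:F}.

\textup{(a)} If $y$ is absolutely continuous and $y(0)=x_0$, then the $L^\infty$ distance from $y$ to the set of solutions to \eqref{eq:DI} is at most
\[
e^L\int_0^1\dist\big(y'(t),\co F(y(t))\big)\,dt.
\]

\textup{(b)} For each solution $x$ to \eqref{eq:DI}, some solution to \eqref{eq:FE} satisfies $\max_n\abs{x(nh)-\xi_n}\leq Ch$.
\end{thm}

We begin with the upper bound. Where a solution is nearly straight, no node is needed. Where it bends, two of its velocities can be partly exchanged, so that it passes through one of a sparse family of hyperplanes. A fine grid is then needed only on these hyperplanes.

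\begin{thm}\label{thm:upper}
If $d\geq2$ and \eqref{eq:F} holds, then $\NN_\infty(F,\eps)\leq C\eps^{-2d}$ for $0<\eps<1/2$.
\end{thm}

\begin{proof}
Let $N=2^J$ with $J\geq1$, and $h=1/N$. We construct a scheme with $E_\infty\leq Ch$ and at most $Ch^{-2d}$ nodes.

\emph{Step 1. The scheme.} A dyadic interval of rank $k$ is an interval $[i2^k,(i+1)2^k]\subset[0,N]$, with integers $i,k\geq0$. Each integer $0<n<N$ is the midpoint of exactly one of them, whose rank we denote by $k(n)\geq1$. Put
\[
\alpha_k=k^{-2}2^{-k}h,\qquad \rho_k=k^{-2}2^kh^2,\qquad 1\leq k\leq J.
\]
Both numbers are at most $h$. Let $\Sigma_k$ be the set of points that have one coordinate in $\alpha_k\Z$ and all the others in $\rho_k\Z$.

At time $0$ there is the single node $x_0$. At time $nh$, $0<n<N$, the nodes are the points of $\Sigma_{k(n)}$ in the ball $x_0+(5K+KL+\sqrt d)B$. At time $1$ they are the points of $h\Z^d$ in that ball. A level with $k(n)=k$ has at most
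\begin{equation}\label{eq:level}
C\alpha_k^{-1}\rho_k^{1-d}=Ck^{2d}2^{(2-d)k}h^{1-2d}
\end{equation}
nodes, and there are $2^{-k}N$ such levels. Since $\sum_kk^{2d}2^{(1-d)k}<\infty$, the total is at most $Ch^{-2d}$.

Define the tolerances $r_0=0$, $r_N=\sqrt d\,h$, and $r_n=(KL+\sqrt d)\rho_{k(n)}$ otherwise. Then
\begin{equation}\label{eq:tol}
\sum_{n=0}^Nr_n\leq Ch+C\sum_k2^{-k}N\rho_k\leq Ch.
\end{equation}
A \emph{piece} on a dyadic interval $[a,b]$ is a sequence $y_a,\dots,y_b$ in $\R^d$, with velocities $v_n=(y_{n+1}-y_n)/h$. We join a node $q$ at time $ah$ to a node $q'$ at time $bh$ if some piece on $[a,b]$ satisfies
\begin{gather}
\abs{y_a-X(q)}\leq r_a,\qquad\abs{y_b-X(q')}\leq r_b,\label{eq:E1}\\
v_n\in\co F(y_n)+4KLhB,\quad\text{for }a\leq n<b,\label{eq:E2}\\
\abs{v_i-v_j}_\infty\leq2/(b-a),\quad\text{for }a\leq i,j<b.\label{eq:E3}
\end{gather}
By \eqref{eq:E3} the piece stays within $2\sqrt d\,h$ of its chord, and hence within $Ch$ of the edge.

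\emph{Step 2. Every path is close to a solution.} Choose a piece for each edge of the path. Let $y$ be the polygon through these pieces, where at each junction we use the first point of the later piece. It starts at $x_0$, has speed at most $C$, and is within $Ch$ of the path. By \eqref{eq:tol}--\eqref{eq:E2},
\[
\int_0^1\dist\big(y',\co F(y)\big)\,dt\leq Ch+2\sum_nr_n\leq Ch.
\]
Theorem \ref{thm:known}(a) gives a solution within $Ch$ of $y$.

\emph{Step 3. Every solution is close to a path.} Given a solution, take $\{\xi_n\}$ from Theorem \ref{thm:known}(b), and set $P_n=\co F(\xi_n)$. Then $P_j\subset P_i+KLh\abs{i-j}B$. We start from the piece $\{\xi_n\}$ on $[0,N]$ and split pieces until all of them satisfy \eqref{eq:E3}. The property $v_n\in P_n$ will be preserved.

Suppose that a piece on $[a,b]$, of rank $k$, violates \eqref{eq:E3}. Then $k\geq1$. Let $n$ be the midpoint. By the triangle inequality there are indices $a\leq i<n\leq j<b$ with $\abs{v_i-v_j}_\infty>2^{-k}$. Hence there is an $s\in[0,k^{-2}]$ for which
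\[
w=y_n+sh(v_j-v_i)
\]
has a coordinate in $\alpha_k\Z$. Choose $v_i'\in P_i$ and $v_j'\in P_j$ with
\[
\abs{v_i'-v_j}\leq KL2^kh,\qquad\abs{v_j'-v_i}\leq KL2^kh.
\]
Form a piece on $[a,n]$ by keeping $y_a$ and replacing $v_i$ with $(1-s)v_i+sv_i'$. Form a piece on $[n,b]$ by keeping $y_b$ and replacing $v_j$ with $(1-s)v_j+sv_j'$. Their values at $n$ are $y_n+sh(v_i'-v_i)$ and $y_n+sh(v_j-v_j')$. Both are within $KL\rho_k$ of $w$, and therefore within $r_n$ of a common point of $\Sigma_k$. Later splittings do not move these two values.

A splitting at rank $k$ moves no point by more than $2Kk^{-2}h$. The final pieces thus satisfy $\abs{y_n-\xi_n}\leq4Kh$. This gives \eqref{eq:E2}, and shows that the chosen points of $\Sigma_k$ are nodes. The value $\xi_N$ is within $r_N$ of a node as well. So the final pieces define a path, and it lies within $Ch$ of the solution.
\end{proof}

We turn to the lower bound. Its proof uses the notions of slots and layers from Theorems \ref{thm:labels} and \ref{thm:count}.

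\begin{thm}\label{thm:lower}
Let $d\geq2$ and $x_0=0$. Consider the functions $F(x)=\{f_1(x),f_2(x)\}$ that satisfy \eqref{eq:F} with $K=2$ and $L=1$.

\textup{(a)} For each $0<\eps<1/2$ one of them has $\NN_1(F,\eps)\geq c\,\eps^{-2d}$.

\textup{(b)} One of them has $\NN_1(F,\eps)\geq c\,\big(\eps\log^2(1/\eps)\big)^{-2d}$ for all $0<\eps<1/2$.
\end{thm}

\begin{proof}
Write $m=d-1$ and $x=(y,z)\in\R\times\R^m$. Let $\mathbf e_k$ be the standard basis vectors of $\R^m$, with $k$ read modulo $m$. Given $\beta_k>0$ with $\sum\beta_k\leq1$, define the function of Takagi type
\[
g(y)=\sum_{k\geq1}\beta_k2^{-k}\dist(2^ky,\Z)\,\mathbf e_k,
\]
and let $F(y,z)=\{(-1,g(y)),(1,g(y))\}$. Then \eqref{eq:F} holds with $K=2$ and $L=1$. Suppose that $N=2^J\geq2$, $0<\beta\leq1$, and
\begin{equation}\label{eq:beta}
\beta_k\geq\beta\big(2^{-k}+2^{-\abs{k-J}/4}\big),\quad\text{for all }k\geq1.
\end{equation}
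We will show that
\begin{equation}\label{eq:claim}
E_1(\Gamma)<c\beta/N\quad\text{implies that $\Gamma$ has at least $cN^{2d}$ nodes.}
\end{equation}
For (a), take $\beta=1/13$ and equality in \eqref{eq:beta}. For (b), take $\beta_k=1/(2k^2)$, which satisfies \eqref{eq:beta} for every $J$ with $\beta=c/J^2$. In both cases use the largest $J$ with $\eps<c\beta/N$. If there is no such $J$, the assertion holds after a decrease of $c$.

\emph{Step 1. Excursions.} Fix $y_0\in[0,1/16]$. In an \emph{excursion of size} $\ell\leq1$, the component $y$ of a relaxed solution goes from $y_0$ to $y_0+\ell$ and back at unit speed, with stops of total duration $\ell$. This takes time $3\ell$. By placing the stops we can make the increment of $z$ any point in a translate of $\ell\co g([y_0,y_0+\ell])$.

If $u\in2^{-k}\Z$, then
\[
g(u+2^{-k-1})-\tfrac12\big(g(u)+g(u+2^{-k})\big)=\beta_k2^{-k-1}\mathbf e_k.
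\]
Indeed, the earlier terms of the series are affine on $[u,u+2^{-k}]$, and the later ones vanish at the three points. There are $m$ consecutive $k$ with $2^{-d}\ell<2^{-k}\leq\ell/2$. For each of them, $\co g([y_0,y_0+\ell])$ therefore contains a segment of length $\beta_k2^{-k-1}$ parallel to $\mathbf e_k$. Averaging the segments, we find that the possible increments contain a cube of side
\begin{equation}\label{eq:cube}
c\,\ell^2\min\{\beta_k : 2^{-d}\ell<2^{-k}\leq\ell/2\}.
\end{equation}

\emph{Step 2. Test solutions.} For $0<n<N$ let $2^{\nu(n)}$ be the largest power of two that divides $n$. Put
\[
\eta=\frac1{128N},\qquad\ell_0=\frac1{16},\qquad\ell_n=2^{7\nu(n)/8}\eta.
\]
During $[0,1/16]$, let $y$ move to $y_0$ and wait there. Then, for $n=0,\dots,N-1$, let it make an excursion of size $\ell_n$, followed by a slot $T_n$ of length $2\eta$. In the slot, $y$ goes up from $y_0$ and back with speed $1/2$. After the last slot it rests. Since $\sum_{0<n<N}2^{7\nu(n)/8}\leq7N$, the last slot ends no later than $1/4+23N\eta<1/2$.

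By \eqref{eq:beta}, the cube \eqref{eq:cube} has side at least $c\beta$ for $n=0$. For $n>0$ the relevant $k$ satisfy $\abs{k-J}\leq\nu(n)+C$, so the side is at least $c\beta N^{-2}2^{3\nu(n)/2}$. Let $\bar z$ be the function $z$ obtained by always choosing the centre of the cube. Let $C_1$ be an absolute constant, fixed in step 3, and let $\rho=c_1\beta N^{-2}$ with $c_1=c_1(d)$ small. Then every sequence $\{Z_n\}$ in $\R^m$ with
\begin{equation}\label{eq:Z}
\abs{Z_0}_\infty\leq C_1N^2,\qquad\abs{Z_n-Z_{n-1}}_\infty\leq C_12^{3\nu(n)/2}
\end{equation}
is realized by a relaxed solution, in the sense that $z=\bar z+\rho Z_n$ on $T_n$ for all $n$.

\emph{Step 3. Layers.} For $1\leq l\leq J$, divide $\{0,\dots,N-1\}$ into consecutive blocks $I$ of $2^l$ indices. On $I$ let $\omega^l_n=2^{5l/4}\zeta_I$, where $\zeta_I$ is a Laplace vector, admissible if $\abs{\zeta_I}_\infty\leq l$. Layer $J+1$ has one block, on which $\omega_n^{J+1}=N^2\zeta$ for a Laplace vector $\zeta$, admissible if $\abs\zeta_\infty\leq1$. Only the layers $l\leq\nu(n)$ change between $n-1$ and $n$. Hence, for a suitable $C_1$, all admissible outcomes of $Z_n=\sum_l\omega_n^l$ satisfy \eqref{eq:Z}.

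Conditions (a)--(c) of Theorem \ref{thm:count} hold with
\[
V_i=1,\qquad\lambda_{l,i}=2^{-5(l-1)/4},\qquad\mu=N^{-2m},
\]
and with $\theta_l=C2^{-l/12}$ for $l\leq J$ and $\theta_{J+1}=C$.

\emph{Step 4. Counting.} Suppose that $E_1(\Gamma)<\eps'=c\beta/N$, with $c$ so small that $\eps'\leq N\eta^2/16$ and $9\eps'\leq N\rho$. Let $p=(p_2,\dots,p_d)$ be given by Theorem \ref{thm:labels}, and put
\[
S_n=\Big\{\frac{p(q)-\bar z(t(q))}{\rho} : t(q)\in T_n,\ \abs{X_1(q)-y_0}\leq6\eta\Big\}.
\]
Apply that theorem to the relaxed solution that realizes an admissible $Z$, and set $D=\Delta/\rho$. The coordinates of $D$ have variation at most $N$, and $Z_n+D_n\in S_n$ for at least $N/2$ indices. This is condition (d) of Theorem \ref{thm:count}. It follows that at least $cN^{2m+1}$ nodes satisfy $\abs{X_1(q)-y_0}\leq6\eta$.

Finally, let $y_0$ run through $[0,1/16]\cap13\eta\Z$. This gives at least $N/2$ disjoint sets of nodes, and \eqref{eq:claim} follows.
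\end{proof}

The scheme of Theorem \ref{thm:upper} has edges of different durations. When there are finitely many controls, a constant step costs only a logarithmic factor.

\begin{thm}\label{thm:constant}
Let $d\geq2$ and $0<\eps<1/20$.

\textup{(a)} Assume \eqref{eq:F}, and that every $F(x)$ has at most $M$ elements. Then some scheme with constant step has $E_\infty\leq\eps$ and at most $CM\eps^{1-2d}\log^{3d+1}(1/\eps)$ nodes on each time level.

\textup{(b)} There is an $F$ as in Theorem \ref{thm:lower}, depending on $\eps$, such that every scheme with constant step and $E_\infty\leq\eps$ has at least $c\,\eps^{1-2d}$ nodes on some level. If the nodes on each level are distinct points of $\rho\Z^d$, with $\rho\leq1$, then $\rho\leq C\eps^{2-1/d}$.
\end{thm}

\begin{proof}
(a) We modify the scheme of Theorem \ref{thm:upper}, with $h$ a small multiple of $\eps$. Consider a final piece on $[a,b]$ in step 3 of that proof, and its edge from $q$ to $q'$. We claim that
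\begin{equation}\label{eq:few}
X(q')\in X(q)+(b-a)hF\big(X(q)\big)+CJhB.
\end{equation}
This is clear if $b-a\leq J$. Otherwise, note that at most $J$ velocities of the piece have been changed. One of the first $J+1$ therefore still lies in $F(\xi_n)\subset F(X(q))+CJhB$, and \eqref{eq:few} follows from \eqref{eq:E1} and \eqref{eq:E3}.

We may thus delete the edges that violate \eqref{eq:few}. For given $q$ and $b>a+1$, the remaining edges end in at most $CMJ^d$ cubes of side $h$. For each cube, insert a chain of new nodes at the times $(a+1)h,\dots,(b-1)h$, along the segment from $q$ to the centre of the cube at time $bh$. Lead the edges that end in the cube through this chain. Each path moves by at most $Ch$. A given level is interior to at most $J$ dyadic intervals, so by \eqref{eq:level} it has at most $CMJ^{3d+1}h^{1-2d}$ nodes.

(b) Take $F$ from Theorem \ref{thm:lower}(a) for the accuracy $9\eps$. Discard the nodes that lie on no path. The others have positions in $3B$. If the step $h$ is smaller than $\eps$, keep only every $\lceil\eps/h\rceil$th level and the last one, and join nodes on consecutive kept levels if they were connected. Each path is within $2\eps$ of a $2$-Lipschitz function, so this moves it by at most $8\eps$. In either case we have a scheme with error at most $9\eps$ and at most $2+1/\eps$ levels. One of these levels has at least $c\,\eps^{1-2d}$ nodes. On a grid it has at most $C\rho^{-d}$.
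\end{proof}

The same tools give exact orders for individual systems. Consider the chain of integrators
\begin{equation}\label{eq:chain}
x_1'\in\{-1,1\},\qquad x_i'=x_{i-1}\quad(2\leq i\leq d),\qquad x(0)=0.
\end{equation}
Its relaxed solutions and Euler sequences stay in $[-1,1]^d$, so \eqref{eq:F} can be arranged by truncation.

\begin{thm}\label{thm:chain}
Let $d\geq2$ and $H_{d-1}=1+\frac12+\dots+\frac1{d-1}$. For the inclusion \eqref{eq:chain} and $0<\eps<1/2$,
\[
c\,\eps^{-(d+1+H_{d-1})}\leq\NN_1(F,\eps)\leq\NN_\infty(F,\eps)\leq C\eps^{-(d+1+H_{d-1})}.
\]
\end{thm}

\begin{proof}
Let $N=2^J\geq2$.

\emph{Step 1. A scheme.} Put $h=1/N$. For $2\leq j\leq d$ let $\tau_j$ be the largest integer power of two with $\tau_j^{j-1}\leq h$, and let $\tau_{d+1}=1$. Thus $h=\tau_2\leq\dots\leq\tau_{d+1}$. The state consists of registers $w^{(j)}\in\R^j\times\{0\}\subset\R^d$, $2\leq j\leq d$, which are initially zero. Its position is their sum. For $u=\pm1$, a step from $t$ to $t+h$ has two parts.
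\begin{enumerate}
\item Simultaneously add $hw^{(j)}_{i-1}$ to $w^{(j)}_i$ for $2\leq i\leq j\leq d$, and add $hu$ to $w^{(2)}_1$.
\item Let $k\leq d$ be maximal with $t+h\in\tau_k\Z$, and put $r=w^{(2)}+\dots+w^{(k)}$. For $j=k,\dots,2$ in turn, set $w^{(j)}_i=\tau_j^i\lfloor r_i/\tau_j^i\rfloor$ for $i\leq j$ and subtract $w^{(j)}$ from $r$. Then discard $r$.
\end{enumerate}
The nodes are the states that can occur at each time, and the edges are these steps. All first coordinates lie in $h\Z$. So the discarded vector has $0\leq r_i<\tau_i^i$ for $2\leq i\leq k$, and its other coordinates vanish.

Let $y^{(j)}=w^{(2)}+\dots+w^{(j)}$ and $y^{(1)}=0$. At the times in $\tau_{j+1}\Z\cap[0,1)$ we have $\abs{y^{(j)}_i}\leq\tau_{j+1}^i$, and for $j<d$ this also holds at time $1$. In between, part (1) changes $y_1^{(j)}$ by $\pm h$ per step. For $2\leq i\leq j$ it changes $y_i^{(j)}$ by $h(y^{(j)}_{i-1}-y^{(i-1)}_{i-1})$ per step, while part (2) changes it by at most $(\tau_{j+1}/\tau_i)\tau_i^i\leq\tau_{j+1}^i$ in total. Induction on $i$ gives $\abs{y_i^{(j)}}\leq C\tau_{j+1}^i$, and hence
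\begin{equation}\label{eq:reg}
\abs{w_i^{(j)}}\leq C\tau_{j+1}^i.
\end{equation}

The position follows the Euler recursion with the same controls, apart from two errors. Part (1) omits the terms $hw_j^{(j)}$ for $j<d$, which are $O(h^2)$ by \eqref{eq:reg}. Part (2) discards at most $\sum_i\tau_i^{i-1}\leq dh$ over all steps. Gronwall's inequality and Theorem \ref{thm:known} give $E_\infty\leq Ch$.

At a given time, $w^{(j)}$ is determined by its value at the latest time in $\tau_j\Z$, when its coordinates lay in $\tau_j^i\Z$. By \eqref{eq:reg} the number of nodes per level is at most
\[
C\prod_{j=2}^d\prod_{i=1}^j\Big(\frac{\tau_{j+1}}{\tau_j}\Big)^i=Ch^{-1}\prod_{i=2}^d\tau_i^{-i}\leq Ch^{-d-H_{d-1}}.
\]
This proves the upper bound.

\emph{Step 2. Test solutions.} Let $\eta=1/(8N)$, $t_n=1/4+2n\eta$ and $T_n=(t_n,t_n+2\eta)$, for $0\leq n<N$. Let $\bar x$ be the relaxed solution for which $\bar x_1'$ is $1/2$ in the first half of each slot, $-1/2$ in the second half, and zero elsewhere. If $f\in C_c^\infty(0,1)$ and $\abs{f^{(d)}}\leq1/32$, then $x_i=\bar x_i+f^{(d-i)}$ is a relaxed solution that satisfies \eqref{eq:peak}. Put $\rho_1=\eta$, $N_{d+1}=N$, and
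\begin{gather*}
N_i=\eta^{\frac1{i-1}-1}\geq1,\qquad\rho_i=\eta^2N_i=(\eta N_i)^i,\qquad2\leq i\leq d,\\
\beta_j=\max_{2\leq i\leq d+1}\min\big(2^j/N_i,\,N_i/2^j\big)^{1/4},\qquad1\leq j\leq J.
\end{gather*}
Then $\beta_j\leq\beta_J=1$, $\beta_{j-1}\geq\beta_j/2$, and $\sum_j\beta_j^{2/3}\leq C$.

For each $j$, in increasing order, we define two layers of width $2^j$. Let $\ell=2^{j+1}\eta$. The first layer uses the intervals $I=[t_I,t_I+\ell)$ with $t_I\in1/4+\ell\Z$, and the second uses their translates by $\ell/2$. We keep the intervals that contain some $t_n$, and the blocks are the sets $\{n: t_n\in I\}$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/4,3/4]$. Let $Q_I$ be the polynomial of degree less than $d$ whose coefficients form a Laplace vector $\zeta_I$, admissible if $\abs{\zeta_I}_\infty\leq1/\beta_j$. Set
\[
f_I(t)=c_0\beta_j^2\ell^d\,(\chi Q_I)\big((t-t_I)/\ell\big).
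\]
For $t_n\in I$, the value of the layer at $n$ has the coordinates $f_I^{(d-i)}(t_n)/\rho_i$, $1\leq i\leq d$. If $c_0=c_0(d)$ is small, the sum $f$ of all $f_I$ has $\abs{f^{(d)}}\leq1/32$ for admissible outcomes. The sum of the layers is given by $Z_{n,i}=(x_i(t_n)-\bar x_i(t_n))/\rho_i$.

\emph{Step 3. Conditions \textup{(a)--(c)} of Theorem \ref{thm:count}.} Take $V_1=0$ and $V_i=1/N_i$ for $i\geq2$. For each $j$ and $n$, one of the two layers has $t_n$ in the closed middle half of its interval. Its coordinates at $n$ are then
\[
c_0\beta_j^2\ell^i\rho_i^{-1}Q_I^{(d-i)}(s),\qquad s=(t_n-t_I)/\ell.
\]
The linear map from $\zeta_I$ to $(Q_I^{(d-i)}(s))_{i=1}^d$ has an inverse which is bounded uniformly in $s\in[0,1]$. So this value of the layer has a density whose logarithm has Lipschitz constant $C\beta_j^{-2}(N_i/2^j)^i$ in the coordinate $i\geq2$. For $j=J$ the density is at most $C\prod_i\rho_i$. This gives (c) with $\mu=C\eta^{d+H_{d-1}}$.

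Consider a layer of width $2^j$. If $i=1$ or $2^j\leq2N_i$, take $\lambda=1$, so that $\lambda V_i2^j\leq C\beta_j^4$. Otherwise $j\geq2$, and the layers of width $2^{j-1}$ allow $\lambda=C\beta_j^{-2}(N_i/2^j)^2$. Then
\[
\lambda V_i2^j= C\beta_j^{-2}N_i/2^j\leq C\beta_j^2.
\]
Hence (a) and (b) hold with $\theta=C\beta_j^{2/3}$.

\emph{Step 4. Counting.} Suppose that $E_1(\Gamma)<\eta/128=N\eta^2/16$. Take $p_2,\dots,p_d$ from Theorem \ref{thm:labels}, and let $p_1=X_1$ and $p_0=0$. Let $S_n$ consist of the vectors $s(q)$ for $t(q)\in T_n$, where
\[
s_i(q)=\big(p_i(q)-(t(q)-t_n)p_{i-1}(q)-\bar x_i(t_n)\big)/\rho_i.
\]
For an admissible outcome, put $D_{n,1}=0$ and $D_{n,i}=\Delta_{n,i}/\rho_i$ for $i\geq2$. Coordinate $i$ of $D$ has variation at most $V_iN$. If $q$ is as in \eqref{eq:node} and $i\geq2$, then $\abs{p_{i-1}(q)-x_{i-1}}\leq C\eta$ on $T_n$. Therefore
\[
\abs{s_i(q)-Z_{n,i}-D_{n,i}}\leq C\eta^2/\rho_i\leq C.
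\]
For $i=1$ the left-hand side is at most $6$. Thus (d) holds, and $\Gamma$ has at least $cN/\mu\geq cN^{d+1+H_{d-1}}$ nodes.
\end{proof}

\section{The memory of a scheme}\label{sec:memory}
It remains to prove Theorems \ref{thm:labels} and \ref{thm:count}. The first shows that the nodes of an accurate scheme can be labelled so that the error has small total variation. The second shows that following all test solutions in this sense takes many labels. By the \emph{variation} of a finite real sequence $u_0,u_1,\dots$ we mean $\abs{u_0}+\sum\abs{u_{n+1}-u_n}$.

\begin{thm}\label{thm:labels}
Assume \eqref{eq:F} and $x_0=0$. Suppose that all solutions satisfy $x_i'=G_i(x)$ for $2\leq i\leq d$, where $G_i:\R^d\to\R$ is $1$-Lipschitz. Let $T_n=(t_n,t_n+2\eta)$, $0\leq n<N$, be disjoint subintervals of $[0,1/2]$ in increasing order, called \emph{slots}. Let
\[
E_1(\Gamma)<\eps\leq N\eta^2/16.
\]
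Then there are real functions $p_2,\dots,p_d$ on the nodes with the following property. Let $x$ be a relaxed solution such that
\begin{equation}\label{eq:peak}
\big|x_1(t)-x_1(t_n)-\tfrac12\big(\eta-\abs{t-t_n-\eta}\big)\big|\leq\eta/16,\quad\text{for }t\in T_n\text{ and all }n.
\end{equation}
Then there are sequences $\{\Delta_{n,i}\}_{n=0}^{N-1}$, $2\leq i\leq d$, of variation at most $9\eps$, such that for at least $N/2$ indices $n$ some node $q$ satisfies
\begin{equation}\label{eq:node}
\begin{gathered}
t(q)\in T_n,\qquad\abs{X_1(q)-x_1(t_n)}\leq6\eta,\\
p_i(q)=x_i\big(t(q)\big)+\Delta_{n,i},\quad\text{for }2\leq i\leq d.
\end{gathered}
\end{equation}
\end{thm}

\begin{proof}
We may assume that every node lies on a path.

\emph{Step 1. The labels.} Fix $i\geq2$. For a path $\gamma$ put $I_\gamma(t)=\int_0^tG_i(\gamma(s))\,ds$, and define
\[
p_i(q)=\max\big\{I_\gamma\big(t(q)\big):\gamma\text{ passes through }q\big\}.
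\]
Each path $\gamma$ is within $\eps$ of some solution $\tilde x$ in $L^1$. Then $\abs{I_\gamma-\tilde x_i}\leq\eps$ everywhere, and so $\|I_\gamma-\gamma_i\|_{L^1}\leq2\eps$.

Let $\gamma$ and $\hat\gamma$ pass through a node $q$ with $t(q)\leq1/2$. Without changing $I_{\hat\gamma}(t(q))$, we may let $\hat\gamma$ continue as $\gamma$ after $q$. On $[t(q),1]$ the function $I_\gamma-I_{\hat\gamma}$ is then constant and has $L^1$ norm at most $4\eps$. Hence
\[
0\leq p_i(q)-I_\gamma\big(t(q)\big)\leq8\eps.
\]
This difference is non-decreasing along $\gamma$, because a maximizing path for $q$ can be continued by the next edge of $\gamma$.

Now let $x$ be as in the statement. By Theorem \ref{thm:known}(a) there is a path $\gamma$ with $\|\gamma-x\|_{L^1}\leq\eps$. The function $I_\gamma-x_i$ starts at zero and has total variation at most $\eps$. So $p_i(q)-x_i(t(q))$ has variation at most $9\eps$ along the nodes of $\gamma$ up to time $1/2$.

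\emph{Step 2. Nodes in the slots.} Call $n$ bad if no node of $\gamma$ satisfies the first line of \eqref{eq:node}. We show that then $\int_{T_n}\abs{\gamma_1-x_1}\,dt\geq\eta^2/8$.

Suppose first that $\gamma$ has no node in $T_n$, so that it is affine there. By symmetry, the best affine $L^1$ approximation of the tent function in \eqref{eq:peak} is a constant, and its error is $\eta^2/4$. Subtracting $2\eta\cdot\eta/16$ gives the claim.

Otherwise, every affine segment of $\gamma_1$ over $T_n$ has an endpoint farther than $6\eta$ from $x_1(t_n)$. Such a segment is within $2\eta$ of $x_1(t_n)$ for at most half of its duration. Since $\abs{x_1-x_1(t_n)}\leq\eta$ on $T_n$, the integral is at least $\eta^2$.

At most $8\eps/\eta^2\leq N/2$ indices are therefore bad. For each of the others, choose a suitable node of $\gamma$ and define $\Delta_{n,i}$ by \eqref{eq:node}. For a bad index put $\Delta_{n,i}=\Delta_{n-1,i}$, where $\Delta_{-1,i}=0$.
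\end{proof}

A \emph{layer of width} $\tau$ is a random sequence $\{\omega_n\}_{n=0}^{N-1}$ in $\R^m$ of the following kind. The indices are divided into at most $2N/\tau$ blocks, each consisting of at most $\tau$ consecutive indices. On a block $I$, the values $\omega_n$ are functions of a random vector $\zeta_I$, for which a measurable set of \emph{admissible} values is specified.

We consider layers $\omega^1,\dots,\omega^\Lambda$ of widths $\tau_1,\dots,\tau_\Lambda$, where the vectors $\zeta_I$ of all blocks in all layers are independent. Put
\[
Z_n=\sum_{l=1}^\Lambda\omega_n^l,\qquad\kappa_{l,n}(w)=\E\exp\big(-\abs{w+\omega_n^1+\dots+\omega_n^l}_1\big),\quad0\leq l\leq\Lambda.
\]
The function $\log\kappa_{l,n}$ is $1$-Lipschitz in each coordinate. If one of $\omega_n^1,\dots,\omega_n^l$ has a positive density $\pi$, then $\kappa_{l,n}$ is the convolution of $\pi(-\,\cdot)$ with a positive function of integral $2^m$. In that case $\log\kappa_{l,n}$ inherits the Lipschitz constant of $\log\pi$ in each coordinate, and $\kappa_{l,n}\leq2^m\sup\pi$.

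In our applications each $\zeta_I$ is a \emph{Laplace vector}, that is, it has the density $2^{-m}e^{-\abs\zeta_1}$. For $r\geq1$, the event $\abs{\zeta_I}_\infty\leq r$ then has probability $(1-e^{-r})^m\geq\exp(-2me^{-r})$.

\begin{thm}\label{thm:count}
Let $S_0,\dots,S_{N-1}\subset\R^m$ be finite, and let $V_1,\dots,V_m\geq0$. Let $\mathcal D$ be the set of sequences $\{D_n\}_{n=0}^{N-1}$ in $\R^m$ whose $i$th coordinate has variation at most $V_iN$, for every $i$. Assume that there are positive numbers $\theta_l$, $\lambda_{l,i}$, $\Theta$ and $\mu$ with the following properties.
\begin{enumerate}
\item[(a)] Each $\zeta_I$ in layer $l$ is admissible with probability at least $e^{-\theta_l}$, and $\sum_l\theta_l\leq\Theta$.
\item[(b)] For all $n$, the function $\log\kappa_{l-1,n}$ is $\lambda_{l,i}$-Lipschitz in coordinate $i$, and $\lambda_{l,i}V_i\tau_l\leq\theta_l^3$.
\item[(c)] For all $n$, $\kappa_{\Lambda,n}\leq\mu$.
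\item[(d)] Whenever all $\zeta_I$ are admissible, there is a $D\in\mathcal D$ such that $Z_n+D_n$ has $\abs\cdot_1$-distance at most $\Theta$ from $S_n$ for at least $N/2$ indices $n$.
\end{enumerate}
Then $\sum_n\#S_n\geq cN/\mu$, where $c>0$ depends only on $m$ and $\Theta$.
\end{thm}

\begin{proof}
Let $A=N/(\mu\sum_n\#S_n)$. We have to bound $A$ from above. Define
\[
\sigma_{l,n}(w)=1+A\sum_{s\in S_n}\kappa_{l,n}(w-s).
\]
Then $\log\sigma_{l-1,n}$ has the Lipschitz constants in (b), and
\begin{equation}\label{eq:mean}
\E\,\sigma_{l-1,n}(w+\omega_n^l)=\sigma_{l,n}(w).
\end{equation}
We fix admissible outcomes of the layers one at a time, in the order $l=\Lambda,\dots,1$. When the layers above $l$ have been fixed, put
\[
W_n=\sum_{k>l}\omega_n^k,\qquad\Psi_l=\sup_{D\in\mathcal D}\frac1N\sum_n\log\sigma_{l,n}(W_n+D_n).
\]
We show that layer $l$ can be chosen so that
\begin{equation}\label{eq:step}
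\Psi_{l-1}\leq\Psi_l+(5m+2)\theta_l+m\theta_l^3.
\end{equation}
In steps 1 and 2 we drop the index $l$ from $\theta$, $\tau$ and $\lambda_i$.

\emph{Step 1. Few sequences matter.} Let $\delta_i=\theta/\lambda_i$. Let $\mathcal D'$ consist of the sequences in $\mathcal D$ that are constant on the blocks of layer $l$ and take values in $\prod_i\delta_i\Z$.

Given $D\in\mathcal D$, interpolate the numbers $0,D_{0,i},D_{1,i},\dots$ linearly. On a block $I$, let $\tilde D_{n,i}$ be the last point of $\delta_i\Z$ that this curve has visited at the first index of $I$. This does not increase the variation, so $\tilde D\in\mathcal D'$. Moreover, $\abs{D_{n,i}-\tilde D_{n,i}}$ is at most $\delta_i$ plus the sum of the absolute increments of coordinate $i$ inside $I$. By (b),
\begin{equation}\label{eq:round}
\frac1N\sum_{n,i}\lambda_i\abs{D_{n,i}-\tilde D_{n,i}}\leq\sum_i\lambda_i(\delta_i+V_i\tau)\leq m(\theta+\theta^3).
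\end{equation}

Consider coordinate $i$ of a sequence in $\mathcal D'$. Its first value and its jumps between blocks, divided by $\delta_i$, form an integer vector. This vector has at most $2N/\tau$ entries, and its norm $\abs\cdot_1$ is at most $V_iN/\delta_i\leq\theta^2N/\tau$. For $u=\theta/(2+\theta)$ we have $\sum_{k\in\Z}u^{\abs k}=1+\theta$ and $1/u\leq e^{2/\theta}$. The number of such vectors is therefore at most
\[
u^{-\theta^2N/\tau}(1+\theta)^{2N/\tau}\leq e^{4\theta N/\tau}.
\]
Hence $\#\mathcal D'\leq e^{4m\theta N/\tau}$.

\emph{Step 2. The choice of the layer.} For $D\in\mathcal D'$ and a block $I$, put
\[
Y_I(D)=\prod_{n\in I}\bigg(\frac{\sigma_{l-1,n}(W_n+\omega_n^l+D_n)}{\sigma_{l,n}(W_n+D_n)}\bigg)^{1/\tau}.
\]
By \eqref{eq:mean} and H\"older's inequality, $\E\,Y_I(D)\leq1$. Now condition on all $\zeta_I$ in this layer being admissible. They remain independent, and by (a) each $Y_I(D)$ has conditional mean at most $e^\theta$. So there is an admissible outcome with
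\[
\sum_{D\in\mathcal D'}\prod_IY_I(D)\leq e^{(4m+2)\theta N/\tau}.
\]
Fix this outcome. Taking logarithms and using $\mathcal D'\subset\mathcal D$, we get
\[
\frac1N\sum_n\log\sigma_{l-1,n}(W_n+\omega_n^l+D_n)\leq\Psi_l+(4m+2)\theta,\quad\text{for all }D\in\mathcal D'.
\]
With \eqref{eq:round} and the Lipschitz bounds, this proves \eqref{eq:step}.

\emph{Step 3. Conclusion.} By (c),
\[
\Psi_\Lambda\leq\frac1N\sum_n\log(1+A\mu\,\#S_n)\leq1.
\]
On the other hand, all the chosen outcomes are admissible, and $\sigma_{0,n}\geq1$. So (d) gives $\Psi_0\geq\frac12\log(1+Ae^{-\Theta})$. Summing \eqref{eq:step} over $l$, we obtain
\[
\tfrac12\log(1+Ae^{-\Theta})\leq1+(5m+2)\Theta+m\Theta^3,
\]
which bounds $A$ in terms of $m$ and $\Theta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} M.~Ajtai, V.~Braverman, T.~S.~Jayram, S.~Silwal, A.~Sun, D.~P.~Woodruff and S.~Zhou, \emph{The white-box adversarial data stream model}, arXiv:2204.09136.

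\bibitem{AF} J.-P.~Aubin and H.~Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, Boston, 1990.

\bibitem{BR} W.-J.~Beyn and J.~Rieger, \emph{Numerical fixed grid methods for differential inclusions}, Computing 81 (2007), 91--106.

\bibitem{DG} G.~Delimpaltadakis and G.~Gleizer, \emph{An information theory of finite abstractions and their fundamental scalability limits}, arXiv:2512.03977.

\bibitem{DF} A.~L.~Dontchev and E.~M.~Farkhi, \emph{Error estimates for discretized differential inclusions}, Computing 41 (1989), 349--358.

\bibitem{GPT} A.~Girard, G.~Pola and P.~Tabuada, \emph{Approximately bisimilar symbolic models for incrementally stable switched systems}, IEEE Trans. Automat. Control 55 (2010), 116--126.

\bibitem{G} G.~Grammel, \emph{Towards fully discretized differential inclusions}, Set-Valued Anal. 11 (2003), 1--8.

\bibitem{RW} J.~Rieger and K.~Wawryk, \emph{Towards optimal space-time discretization for reachable sets of nonlinear control systems}, arXiv:2305.12727.

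\bibitem{S1} M.~Sandberg, \emph{Convergence of the forward Euler method for nonconvex differential inclusions}, SIAM J. Numer. Anal. 47 (2008), 308--320.

\bibitem{S2} M.~Sandberg, \emph{The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one}, arXiv:0901.4811.

\bibitem{W} Y.~Wang, \emph{Tight streaming lower bounds for deterministic approximate counting}, arXiv:2406.12149.

\end{thebibliography}

\end{document}
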